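# Can the basic differential evolution method converge? The special case of four members

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential evolution (DE) is known to fail with positive probability on some convex functions. We ask whether the basic algorithm, with constant parameters and no repair step, can converge to the minimizer at all. For separable strictly convex functions on $\mathbb R^d$ and a scale factor $F\in(0,1)$, we show that with five or more members it does so with probability zero. With four members a parity invariant changes the answer. For almost every $F$ close enough to 1 and a crossover probability $C_R\le c(F)/d$, DE converges with probability one on the continuously differentiable functions of this class, and linearly on the quadratic ones. For almost every sufficiently small $F$, the four members instead move forever and converge to a wrong point, a behavior for which Locatelli and Vasile had no example. Finally, if each member serves as its own base point, convergence with probability one holds for all continuously differentiable strictly convex functions with a minimizer, provided that $F<1/2$, $C_R\le F/(8d)$, and the population size exceeds a bound depending only on $F$.

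**Keywords** Differential evolution · Convergence with probability one · Premature convergence · Population size

## 1 Introduction

Differential evolution (DE), introduced in [11], is a widely used population method for the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x).$$

A survey of its theory is given in [9]. Throughout the paper $f$ is strictly convex and has a minimizer $\mathbf x_*$, so that its sublevel sets are compact. We call $f$ *separable* if $f(\mathbf x)=\sum_h\phi_h(x^h)$.

Algorithm 1 is the basic scheme studied by Locatelli and Vasile [7]. All members are updated simultaneously, the box $D$ serves only for the initialization, and the algorithm is never stopped.

> **Algorithm 1** Fix $F,C_R\in(0,1)$ and $n\ge4$. Draw the members of $P_0=(\mathbf x_{1,0},\dots,\mathbf x_{n,0})$ independently and uniformly from a box $D$. At iteration $k=0,1,\dots$, independently for each $i$:
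>
> 1. draw a triple of indices $(i_1,i_2,i_3)$ uniformly among the allowed ones;
> 2. draw a mask $M_i\subseteq\{1,\dots,d\}$, which contains each coordinate independently with probability $C_R$;
> 3. form the candidate $\mathbf y$, with $y^h=x^h_{i_3,k}+F(x^h_{i_2,k}-x^h_{i_1,k})$ for $h\in M_i$ and $y^h=x^h_{i,k}$ otherwise;
> 4. set $\mathbf x_{i,k+1}=\mathbf y$ if $f(\mathbf y)<f(\mathbf x_{i,k})$, and $\mathbf x_{i,k+1}=\mathbf x_{i,k}$ otherwise.

Three sets of allowed triples play a role in [7]:

- the *classical rule*, which defines the basic algorithm: $i,i_1,i_2,i_3$ are distinct;
- the *relaxed rule*: only $i_1\ne i_2$ is required;
- the *target rule*: $i_3=i$ and $i_1\neq i_2$. These are the moves used in the convergence arguments of [7].

The failures exhibited in [7] are events of very small probability. This leaves a basic question unanswered: is there any choice of the parameters for which the unmodified algorithm converges to $\mathbf x_*$ with probability one, or even with positive probability?

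For separable continuously differentiable functions we prove that such a choice exists if and only if $n=4$. For $n\ge5$ the probability is always zero (Theorem 2.1). For $n=4$ it is one for almost every $F$ close to 1, if $dC_R$ is small enough (Theorem 3.1). For $n=4$ and almost every small $F$ we obtain the kind of failure for which [7] lacked an example (Theorem 2.2). We also prove that the target rule gives convergence without separability, when $F<1/2$, $dC_R\le F/8$ and $n$ is large enough (Theorem 3.2).

These statements concern infinite runs, and they are not a recommendation to use four members. A large population may well reach a high accuracy before it collapses. Moreover, both convergence theorems need a crossover probability of order at most $1/d$, and we do not compute the constants in Theorem 3.1.

Section 2 contains the negative results and the parity invariant. Section 3 contains the convergence results, and Sect. 4 lists the cases that remain open.

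## 2 Non convergence with probability one

We call a population *collapsed* if all its members coincide, and *stagnant* if none of its possible candidates would be accepted. It was noticed in [6] that a stagnant population need not be collapsed, and [7, Example 2.1] shows this for a nonseparable strictly convex function. Under the relaxed rule the population always shrinks to a point [12]. Two reasons why a limit point may differ from $\mathbf x_*$ are distinguished in [7]:

- **A1** at some iteration all members share the same, wrong, value of a coordinate (see also [13]);
- **A2** the population never stops changing, but its steps become too short to reach $\mathbf x_*$.

Example 2.2 in [7] shows that A1 can have positive probability, while the occurrence of A2 is left open there.

The positive results we know of concern other settings. The analysis in [4] follows a model for the probability density of the population. In [3, 5] convergence comes from additional random sampling, and in [7] from conditions which have to be enforced on the population. The hitting time bounds in [8] are conditional on the frequency of favorable configurations in an adaptive variant. We are not aware of an earlier proof that Algorithm 1 itself converges to the minimizer with probability one, even for $f(\mathbf x)=\|\mathbf x\|^2$.

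We will mostly follow one coordinate $h$ at a time, and write

$$z_k=(x^h_{1,k},\dots,x^h_{n,k}).$$

When the iteration is understood, $z_1,\dots,z_n$ denote the entries of the current vector $z$, and $\bar z$ their mean. We set

$$R(z)=\max_i z_i-\min_i z_i,\qquad V(z)=\sum_i(z_i-\bar z)^2,$$

so that

$$R(z)^2/2\le V(z)\le nR(z)^2/4. \tag{1}$$

In one iteration each entry moves by at most $2R(z)$, and $R$ grows at most by the factor $1+2F$. A constant vector $z$ stays constant.

Call a point *reachable* if it is produced from $P_0$ by some finite sequence of draws and acceptance decisions, whether or not these decisions agree with $f$.

**Lemma 2.1** *For almost every $P_0$, the point $\mathbf x_*$ is not reachable, and distinct reachable points have distinct function values. If $f$ is separable, the same holds in each coordinate $h$ with respect to $\phi_h$.*

*Proof* Put $\mathbf t=\mathbf x_{1,0}$ and fix the differences $\mathbf x_{i,0}-\mathbf t$. The reachable points are then $\mathbf t+\mathbf a$, with $\mathbf a$ in a countable set independent of $\mathbf t$. Only one $\mathbf t$ satisfies $\mathbf t+\mathbf a=\mathbf x_*$. For $\mathbf a\ne\mathbf a'$, the function $\mathbf t\mapsto f(\mathbf t+\mathbf a)-f(\mathbf t+\mathbf a')$ is strictly increasing in the direction $\mathbf a-\mathbf a'$, so it vanishes on a null set. Fubini's theorem concludes the proof, which applies to $\phi_h$ as well. ∎

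The next theorem develops the copying mechanism of [7, Example 2.2]. It shows that this mechanism is available from every population, and therefore eventually takes effect.

**Theorem 2.1** *Assume either (a) the classical rule, $n\ge5$ and $f$ separable, or (b) the relaxed rule. Then, with probability one, the population collapses after finitely many iterations to a point different from $\mathbf x_*$.*

*Proof* Fix $P_0$ as in Lemma 2.1. A collapse cannot take place at $\mathbf x_*$. Each possible outcome of the draws of an iteration has probability bounded below by a positive constant. Hence it suffices to find, from any population and for any $h$, at most three iterations which make $z$ constant.

(a) The members mentioned below draw the mask $\{h\}$, so that $\phi_h$ alone decides on their acceptance. The others draw a mask without $h$.

If the entries of $z$ are distinct, let $z_a<z_b<z_c$ be the three best ones for $\phi_h$. The value $z_a+F(z_c-z_b)$ lies in $(z_a,z_c)$, so it is better than each of the remaining $n-2-1\ge2$ entries. Let two of the corresponding members adopt it.

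We may thus assume that two members hold the same value $v$. Let $w$ be the best value among the other $n-2$ members. Using the equal pair as $i_1,i_2$, those of them which do not hold $w$ copy it.

Now at least three members hold $w$. If $v\ne w$, each member holding the worse value takes a holder of the better one as $i_3$, and two further holders of $w$ as $i_1,i_2$. This makes $z$ constant.

(b) All members draw the full mask. Let $\mathbf x_a$ be the best position in the population and $\mathbf x_b$ the second best. Every member not at $\mathbf x_a$ accepts $\mathbf x_a+F(\mathbf x_b-\mathbf x_a)$. If all members draw this candidate, at most two positions remain, so two members coincide. Their zero difference lets all members copy the better position at the next iteration. ∎

In part (a) two members had to draw the same triple, which is impossible for $n=4$. In fact an algebraic obstruction then excludes every coincidence. For the rest of this section we take $n=4$ and the classical rule.

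Let $\mathcal G_m$ be the set of integer polynomials $g$ with degree at most $m$, coefficients at most $e^m$ in absolute value, and $g(1)$ odd. We call $F$ *admissible* if, for some constant $K$,

$$|g(F)|\ge e^{-Km^4}\qquad\text{for all } m\ge1,\ g\in\mathcal G_m. \tag{2}$$

**Lemma 2.2** *Every quotient of two odd integers in $(0,1)$ is admissible, and so is almost every $F\in(0,1)$.*

*Proof* If $r,q$ are odd and $g\in\mathcal G_m$, then $q^mg(r/q)$ is an odd integer, whence $|g(r/q)|\ge q^{-m}$.

The real numbers within distance $e^{-m^3}$ of a complex root of some $g\in\mathcal G_m$ form a set of measure at most $2m(3e^m)^{m+1}e^{-m^3}$. This is summable in $m$, and outside this set $|g(F)|\ge e^{-m^4}$. By the Borel–Cantelli lemma, almost every $F$ satisfies the latter bound for all large $m$. For transcendental $F$, the finitely many remaining polynomials are absorbed in $K$. ∎

A *step matrix* is a $4\times4$ matrix $A(t)$ whose $i$-th row is either $\mathbf e_i^T$ or $(\mathbf e_a+t(\mathbf e_b-\mathbf e_c))^T$, where $\{i,a,b,c\}=\{1,2,3,4\}$. There are $7^4$ step matrices, and their rows sum to one. Whatever $f$ is, $z_{k+1}=A(F)z_k$ for one of them.

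We call $z$ a *trapezoid* if $z_i=z_a+F(z_b-z_c)$ for some ordering $(i,a,b,c)$ of the indices. An iteration which changes exactly one entry produces a trapezoid.

**Lemma 2.3** *Let $F$ be admissible.*

*(a) With probability one, $B(F)z_0$ has four distinct entries for every product $B$ of step matrices.*

*(b) There is $K_1=K_1(F)$ such that, if $z$ is a nonconstant trapezoid, $B$ is a product of $m\ge1$ step matrices and $z'=B(F)z$, then*

$$\left|\log\frac{V(z')}{V(z)}\right|\le K_1m^4,\qquad \left|\log\frac{\|z'\|^2}{\|z\|^2}\right|\le K_1m^4.$$

*Proof* If $w\in\mathbb Z^4$ has an even sum, then $w_a+w_b-w_c\equiv w_i \pmod 2$ for every ordering of the indices. Therefore, for every product $B$,

$$B(1)w\equiv w\pmod 2. \tag{3}$$

(a) Given $i\ne j$, choose such a $w$ with $w_i-w_j$ odd. By (3), the polynomial $(\mathbf e_i-\mathbf e_j)^TB(t)w$ is odd at $t=1$, so it does not vanish at $F$. Thus rows $i$ and $j$ of $B(F)$ differ. The claim follows because $z_0$ has a density and there are countably many products.

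(b) With $\alpha=z_a-z_c$ and $\beta=z_b-z_c$ we have

$$z=z_c\mathbf 1+\alpha(\mathbf e_a+\mathbf e_i)+\beta(\mathbf e_b+F\mathbf e_i).$$

Hence $(z'_a-z'_c,\ z'_b-z'_c)^T=N(F)(\alpha,\beta)^T$, where

$$N(t)=[\mathbf e_a-\mathbf e_c,\ \mathbf e_b-\mathbf e_c]^T\,B(t)\,[\mathbf e_a+\mathbf e_i,\ \mathbf e_b+t\mathbf e_i].$$

By (3), $N(1)$ is the identity modulo 2. Each entry of $N(t)$ has degree at most $m+1$, and the absolute values of its coefficients sum to at most $2\cdot3^m$. It follows that $\det N\in\mathcal G_{5m}$. Cramer's rule and (2) give

$$R(z)\le|\alpha|+|\beta|\le 8\cdot3^me^{K(5m)^4}R(z').$$

Together with $R(z')\le3^mR(z)$ and (1), this proves the first bound. The second follows from the same estimate and the inequalities

$$\|z'\|_\infty\le3^m\|z\|_\infty,\qquad \|z\|_\infty\le\|z'\|_\infty+3^mR(z),\qquad R(z')\le2\|z'\|_\infty. \qquad ∎$$

Part (a) does need a condition on $F$. If $F=1/\sqrt2$ and $z_1=z_2+F(z_4-z_3)$, then members 3 and 4 can both generate $(z_3+z_4)/2$.

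On separable functions, four members cannot stagnate unless they are collapsed.

**Lemma 2.4** *If $\phi:\mathbb R\to\mathbb R$ is strictly convex and $z\in\mathbb R^4$ is not constant, then $\phi(z_a+F(z_b-z_c))<\phi(z_i)$ for some ordering $(i,a,b,c)$.*

*Proof* After relabeling and possibly reflecting, let $z_1\le\dots\le z_4$ and $\phi(z_1)\ge\phi(z_4)$. Every point of $(z_1,z_4)$ is then better than $z_1$. This interval contains $z_2+F(z_4-z_3)$ if $z_3<z_4$, and it contains $z_4+F(z_2-z_3)$ if $z_2<z_3=z_4$.

If $z_2=z_3=z_4$, member 1 generates $z_4$. This is an improvement unless $\phi(z_1)=\phi(z_4)$, and in that case $z_2+F(z_1-z_3)$ improves on $z_4$. ∎

We can now show that A2 occurs, even with probability one. Let

$$\pi=(1-C_R)\left[C_R(1-C_R)^{d-1}/6\right]^3.$$

**Theorem 2.2** *Consider the classical rule with $n=4$, a separable $f$, and an admissible $F<2^{-13/\pi}$. With probability one, no two members ever share a coordinate, the population changes infinitely often, and all members converge to a common point different from $\mathbf x_*$.*

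*Proof* The first claim is Lemma 2.3(a). By Lemma 2.4, each iteration changes the population with conditional probability bounded away from zero, which gives the second.

Fix $h$, and let $z_a$ be the best entry for $\phi_h$. With conditional probability $\pi$ the following happens: $h\notin M_a$, and every other member $i$ draws the mask $\{h\}$, the index $i_3=a$, and the order of $i_1,i_2$ for which $z_{i_2}-z_{i_1}$ has the sign of $z_i-z_a$. Its candidate is within $FR(z)$ of $z_a$. If $|z_i-z_a|>FR(z)$, the candidate lies strictly between $z_a$ and $z_i$, and is accepted. So in this event $R$ is multiplied by at most $2F$, while it is always multiplied by at most 2. By the law of large numbers,

$$\limsup_{k\to\infty}R(z_k)^{1/k}\le2F^{\pi}<8^{-4}.$$

Thus all entries converge to a common limit $\zeta$, and $|x^h_{1,k}-\zeta|=o(8^{-4k})$.

On the other hand, $x^h_{1,k}$ is one of at most $7^{4k}$ fixed affine combinations of the entries of $z_0$. Each combination has a coefficient of at least $1/4$, and so has density at most $4/\ell$, where $\ell$ is the length of the $h$-th side of $D$. Therefore

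$$\Pr\left(|x^h_{1,k}-x_*^h|\le8^{-4k}\right)\le\frac8\ell\left(\frac78\right)^{4k}.$$

By the Borel–Cantelli lemma, $\zeta\ne x_*^h$ with probability one. ∎

## 3 Convergence without repair

In this section $f$ is also continuously differentiable. The conditions imposed in [7, Theorem 3.1] keep the diameter of the population above a nonsummable sequence. We show that, for suitable parameters, DE needs no such help, because its population spreads out by itself wherever $f$ has a slope.

Spread is measured by the variance, as in [13]. There its expectation is computed without selection, while here we have to control its logarithm under selection.

Suppose that $\partial_hf>0$ around the population. A candidate with mask $\{h\}$ is then accepted exactly when it lowers coordinate $h$. The fate of the other candidates depends on the remaining coordinates, and we treat it as arbitrary.

Formally, a *descending process* is a sequence $z_k\in\mathbb R^n$, driven by the draws of Algorithm 1, such that $z_0$ has a density and the following holds at each iteration, with $v_i=z_{i_3}+F(z_{i_2}-z_{i_1})$:

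- the new $i$-th entry is $z_i$ or $v_i$, the choice being a function of the past and of the current draws of member $i$;
- it is $z_i$ if $h\notin M_i$;
- from some fixed iteration $k_0$ on, it is $\min\{z_i,v_i\}$ if $M_i=\{h\}$.

We call the parameters *expanding* if $V(z_k)\to\infty$ with probability one for every descending process.

**Proposition 3.1** *Consider the classical or the target rule with expanding parameters. With probability one, either all members converge to $\mathbf x_*$, or the sequence $P_k$ has an accumulation point which is stagnant and not collapsed.*

*Proof* Let $\Gamma(P)$ be the expected decrease of $\sum_if(\mathbf x_i)$ in one iteration started from $P$. It is a positive combination of finitely many terms $\max\{0,f(\mathbf x_i)-f(\mathbf y)\}$. Hence it is continuous, and it vanishes exactly at stagnant populations. Since $f$ is bounded below, $\sum_k\Gamma(P_k)$ has finite expectation, so with probability one

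$$\sum_k\Gamma(P_k)<\infty. \tag{4}$$

Thus all accumulation points of the bounded sequence $P_k$ are stagnant. It remains to treat the runs in which all of them are collapsed, that is, in which the diameter of $P_k$ tends to zero.

We first prove that such a run converges. Let $\bar{\mathbf x}$ be an accumulation point of $\mathbf x_{1,k}$ and let $H=\{h:\partial_hf(\bar{\mathbf x})\ne0\}$. Suppose that $\mathbf x_{1,k}\not\to\bar{\mathbf x}$. Choose $r,\gamma>0$ such that $\|\mathbf x_{1,k}-\bar{\mathbf x}\|>r$ infinitely often, and $|\partial_hf|\ge\gamma$ within distance $2r$ of $\bar{\mathbf x}$ for all $h\in H$.

Under both rules, some candidate with mask $\{h\}$ lowers the largest entry of $z$ by at least $FR(z)$, and another raises the smallest entry by at least as much. Hence there is $\gamma'>0$ such that, for $h\in H$ and all large $k$ with $\|\mathbf x_{1,k}-\bar{\mathbf x}\|\le r$,

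$$\Gamma(P_k)\ge\gamma'R(z_k)\ge\tfrac12\gamma'\,|x^h_{1,k+1}-x^h_{1,k}|. \tag{5}$$

Take $k_j$ with $\mathbf x_{1,k_j}\to\bar{\mathbf x}$, and let $l_j$ be the first later iteration at which the distance from $\bar{\mathbf x}$ exceeds $r$. Any accumulation point $\mathbf x'$ of $\mathbf x_{1,l_j}$ differs from $\bar{\mathbf x}$. By (4) and (5) it agrees with $\bar{\mathbf x}$ in the coordinates of $H$, so $\nabla f(\bar{\mathbf x})^T(\mathbf x'-\bar{\mathbf x})=0$. Strict convexity gives $f(\mathbf x')>f(\bar{\mathbf x})$. This is impossible, because both values equal the limit of the monotone sequence $f(\mathbf x_{1,k})$.

We now identify the limit. Fix $h$, $k_0$, and an open ball $U$ with rational center and radius on which $\partial_hf>0$. Let $\tau$ be the first $k\ge k_0$ at which a member or a possible candidate lies outside $U$. Follow $z_k$ until $\tau$, and continue from then on by replacing $z_i$ with $\min\{z_i,v_i\}$ whenever $h\in M_i$. This defines a descending process which is bounded on the event $\{\tau=\infty\}$. Thus that event has probability zero.

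The case $\partial_hf<0$ follows by considering $-z_k$. Convergence to a point other than $\mathbf x_*$ implies one of these countably many null events. ∎

For four members, expansion rests on the following computation.

**Lemma 3.1** *There is $F_0<1$ with the following property. Let $F\in(F_0,1)$, let $z\in\mathbb R^4$ be a nonconstant trapezoid, and let $(i,a,b,c)$ be a uniformly random ordering. If $z'$ is obtained by replacing $z_i$ with $\min\{z_i,\ z_a+F(z_b-z_c)\}$, then*

$$E\log\frac{V(z')}{V(z)}\ge\frac1{30}.$$

*Proof* The expectation is invariant under translation and positive scaling of $z$. If three entries of a trapezoid are equal, so is the fourth, and therefore $V(z')>0$. The expectation is thus continuous on the compact set of pairs $(F,z)$ with $F\in[1/2,1]$ and $z$ a trapezoid for $F$ satisfying $\bar z=0$, $V(z)=1$. It suffices to prove the strict inequality at $F=1$.

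For $F=1$ the entries are, after a translation, $0,p,q,p+q$, with $p,q\ge0$ and $V(z)=p^2+q^2=1$. Each member has three candidates, and each candidate arises from two orderings. Only the following ones can lower an entry:

| entry | candidate | $V(z')$ |
|---|---|---|
| $p$ | $-p$ | $p^2+(p+q)^2$ |
| $p+q$ | $q-p$ | $p^2+(p-q)^2$ |
| $q$ | $-q$ | $q^2+(p+q)^2$ |
| $p+q$ | $p-q$ | $q^2+(p-q)^2$ |

With $u=p^2q^2\in[0,1/4]$, the product of the last column is

$$(4p^4+q^4)(4q^4+p^4)=4-16u+25u^2\ge\frac{25}{16}.$$

The expectation is therefore at least $\frac1{12}\log\frac{25}{16}>\frac1{30}$. ∎

We are now ready for the main result.

**Theorem 3.1** *For every admissible $F\in(F_0,1)$ there are constants $c,\kappa>0$, depending only on $F$, such that the following holds with probability one under the classical rule with $n=4$ and $dC_R\le c$.*

*(a) Either all members converge to $\mathbf x_*$, or $P_k$ has an accumulation point which is stagnant and not collapsed.*

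*(b) If $f$ is separable, all members converge to $\mathbf x_*$.*

*(c) If $f(\mathbf x)=\sum_hw_h(x^h-x_*^h)^2$ with all $w_h>0$, then*

$$\limsup_{k\to\infty}\frac1k\log\max_i\|\mathbf x_{i,k}-\mathbf x_*\|\le-\kappa C_R.$$

*Proof* (a) By Proposition 3.1 it suffices to show that the parameters are expanding. Consider a descending process. By Lemma 2.3(a), with probability one it is never constant.

Call an iteration

- *active* if some mask contains $h$;
- *simple* if exactly one mask contains $h$, and this mask is $\{h\}$;
- *renewing* if it is simple and changes $z$.

Put $\varepsilon=(d+2)C_R\le3c$, and let $c$ be so small that $\varepsilon\le1/2$. An iteration is active with probability at most $4C_R$, and simple with probability $4C_R(1-C_R)^{d+2}$. So an active iteration is simple with probability at least $1-\varepsilon$. In a simple iteration the 24 orderings are equally likely, and at least one of them lowers the largest entry. Hence, given the past, an active iteration is renewing with probability at least $1/48$.

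After the first renewing iteration beyond $k_0$, divide time into *cycles*. A cycle ends with its first active iteration if that iteration is simple, and with its first renewing iteration otherwise. Every cycle then starts and ends at a trapezoid. Conditionally on the history before the cycle, the number $m$ of its active iterations satisfies

$$\Pr(m>j)\le\varepsilon\,(47/48)^{j-1},\qquad j\ge1. \tag{6}$$

Let $X$ be the increment of $\log V$ over the cycle. Lemma 2.3(b) gives $|X|\le K_1m^4$, so the conditional second moments of $X$ are uniformly bounded. When $m=1$, Lemma 3.1 applies. By (6), for some $K_2=K_2(F)$,

$$EX\ge\frac{1-\varepsilon}{30}-K_1E\left[m^4\mathbf 1_{m>1}\right]\ge\frac1{60}-K_2\varepsilon,$$

which is at least $1/120$ if $c$ is small.

By the strong law of large numbers for martingales, $\log V$ grows at least linearly with the number of completed cycles. Within the $j$-th cycle it deviates from its starting value by at most $K_1m_j^4$, which is $o(j)$ by (6) and the Borel–Cantelli lemma. Thus $V(z_k)\to\infty$.

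(b) By Lemma 2.4, every stagnant population is collapsed, so (b) follows from (a).

(c) Fix $h$ and translate so that $x_*^h=0$. We now follow the actual sequence $z_k$, in which a simple iteration accepts a candidate exactly when it has smaller absolute value. By Lemma 2.4, at least one ordering is accepted. So cycles can be defined as before, and (6) still holds.

We use a potential which penalizes a spread that is small compared with the distance from the minimizer, a device taken from the analysis of evolution strategies [1]. For $\lambda>0$ let

$$\Psi(z)=(1+\lambda)\log\|z\|^2-\lambda\log V(z)\ \ge\ \log\|z\|^2.$$

Consider a simple iteration started from a nonconstant trapezoid. It never increases $\|z\|$. There are two cases.

If $V(z)\le\|z\|^2/40$, then (1) gives $2R(z)<\|z\|/2\le\|z\|_\infty$. All entries and candidates then have the same sign, so Lemma 3.1 applies to $z$ or to $-z$. The mean increment of $\Psi$ is at most $-\lambda/30$.

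If $V(z)\ge\|z\|^2/40$, normalize $\|z\|=1$. The mean increment of $\|z\|^2$ is continuous in $z$, and negative by Lemma 2.4. By compactness and the inequality $\log x\le x-1$, the mean increment of $\log\|z\|^2$ is at most some $-c_1(F)<0$. With $\lambda=c_1/(2K_1)$, Lemma 2.3(b) shows that the mean increment of $\Psi$ is at most $-c_1/2$.

Over any cycle, $\Psi$ changes by at most $(1+2\lambda)K_1m^4$. After reducing $c$, the argument of (a) shows that $\Psi$ asymptotically decreases by at least some $c_2(F)>0$ per cycle, with fluctuations $o(j)$ within the $j$-th cycle.

Every renewing iteration ends a cycle, and each iteration is renewing with conditional probability at least $4C_R(1-\varepsilon)/24\ge C_R/12$. Hence $\limsup_k k^{-1}\log\|z_k\|^2\le-c_2C_R/12$ for every $h$. ∎

With $C_R=c/d$, part (c) amounts asymptotically to $O(d)$ function evaluations per correct digit, whatever the weights $w_h$ are. Linear convergence of the whole population is impossible under the conditions of [7, Theorem 3.1], since they force the diameters to be nonsummable.

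We turn to larger populations and nonseparable functions. The collapse in Theorem 2.1 relies on copying another member, which suggests allowing only $i_3=i$. Moves of this type appear in the sampler of [2] and among the variants considered in [10]. For small $C_R$, this single change makes a repair of the population unnecessary.

**Theorem 3.2** *Consider the target rule with $F<1/2$ and $dC_R\le F/8$. Assume that*

$$n\ge30+20L,\qquad\text{where } L=\log\frac{n}{(1-2F)^2}. \tag{7}$$

*Then, for every continuously differentiable strictly convex $f$ with minimizer $\mathbf x_*$, all members converge to $\mathbf x_*$ with probability one. If $F$ is below a suitable absolute constant, (7) can be replaced by $n\ge4$.*

*Proof* As observed in [7], a worst member improves by moving a fraction $F$ of the way towards any different member. So stagnant populations are collapsed, and by Proposition 3.1 we only have to show that the parameters are expanding.

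In a descending process each entry now moves by at most $FR(z)$. The next state $z'$ therefore satisfies

$$(1-2F)R(z)\le R(z')\le(1+2F)R(z). \tag{8}$$

By (1), $\log V$ is finite and has bounded increments. By the strong law for martingales, it suffices to bound their conditional mean below by a positive constant for $k\ge k_0$.

Condition on the past and normalize $\bar z=0$, $V(z)=1$. Put

$$\xi=z'-z,\qquad Y=z^T\xi,\qquad Q=V(\xi),\qquad s=C_RF^2\le1/64.$$

Then $V(z')=1+2Y+Q$. The $\xi_i$ are independent, and $\xi_i^2\le2F^2$.

The difference $\Delta=z_{i_2}-z_{i_1}$ is symmetric, with $E\Delta^2=2/(n-1)$. Let $\theta=(1-C_R)^{d-1}\ge1-F/8$. With probability $C_R\theta$ the mask is $\{h\}$, and $\xi_i=F\min\{0,\Delta\}$. With probability $C_R(1-\theta)$ the mask properly contains $\{h\}$, and $\xi_i\in\{0,F\Delta\}$. Otherwise $\xi_i=0$. Hence

$$\theta s\le(n-1)E\xi_i^2\le(2-\theta)s.$$

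By the Cauchy–Schwarz inequality, $(E\xi_i)^2\le C_RE\xi_i^2$. Since $(1-C_R)^d\ge15/16$, we obtain

$$EQ\ge\Big(1-\frac1n\Big)\sum_i\operatorname{Var}\xi_i\ge\frac{15}{16}s,\qquad \operatorname{Var}Y\le\frac{17}{16}\,\frac s{n-1}. \tag{9}$$

The mask $\{h\}$ contributes the same amount to $E\xi_i$ for every $i$. This contribution cancels in $EY$, because $\sum_iz_i=0$. The other masks contribute, in absolute value, at most

$$\tfrac12C_R(1-\theta)F\,E|\Delta|\le\frac{s}{8\sqrt{2(n-1)}}.$$

Since $\sum_i|z_i|\le\sqrt n$ and $n\ge4$,

$$2|EY|\le0.205\,s. \tag{10}$$

Assume (7). Then $S=E\|\xi\|^2\le1.1\,s$, and by independence

$$EQ^2\le E\|\xi\|^4\le S^2+2F^2S\le0.6\,s. \tag{11}$$

Write $V(z')=y+W$, with $y=1+2EY$ and $W=2(Y-EY)+Q$. By (10), $|y-1|\le1/300$. By (1) and (8), $V(z')\ge2(1-2F)^2/n$, so $1+W/y\ge e^{-L}$. Whenever $1+x\ge e^{-L}$,

$$\log(1+x)\ge x-\tfrac12x^2-L\min\{0,x\}^2.$$

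This is standard for $x\ge0$. For $x<0$ it follows from $\sum_{j\ge3}|x|^j/j\le-x^2\log(1+x)$.

We apply this inequality to $x=W/y$, together with

$$W^2\le12(Y-EY)^2+\tfrac32Q^2,\qquad \min\{0,W\}^2\le4(Y-EY)^2.$$

Using (9)–(11) and then (7), we find

$$
\begin{aligned}
E\log V(z')&\ge\log y+\frac{EQ}{y}-\frac{\frac34EQ^2+(6+4L)\operatorname{Var}Y}{y^2}\\
&\ge s\left(-0.21+0.93-0.46-\frac{7+5L}{n-1}\right)\ge\frac s{100}.
\end{aligned}
$$

For the last claim, note that (7) holds when $F\le1/3$ and $n\ge180$. For $4\le n<180$ and $F\to0$, Taylor's formula gives, uniformly in $z$,

$$\log V(z')=2Y+Q-2Y^2+O(F\|\xi\|^2).$$

By (9) and (10), the expectation is at least $s\left(\frac{15}{16}-\frac{17}{24}-0.205-O(F)\right)$. This exceeds $s/100$ for small $F$. ∎

Two remarks concern the assumptions of these theorems.

*Remark 3.1* Theorem 3.2 fails at $F=1/2$ for arbitrarily large populations. Take $f(x)=x^2$, $D=[-1,1]$ and $n=2^m$. With positive probability, $P_0$ is close to the set of points $\sum_{j=1}^m\sigma_j4^{-j}$, $\sigma\in\{-1,1\}^m$. At the $j$-th iteration, let each member move halfway towards the member whose label differs only in $\sigma_j$. All these moves are strict improvements. After $m$ iterations every member equals the mean of $P_0$, which is nonzero with probability one.

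*Remark 3.2* Many implementations follow [11] and add one uniformly chosen coordinate to each mask. For $d\ge2$, the proof of Theorem 2.1 is unaffected. An active iteration is then simple with probability at least $1-5dC_R-3/d$. Hence the proof of Theorem 3.1(a) and (b) also applies to this version, provided that both $dC_R$ and $1/d$ are small enough in terms of $F$.

## 4 Conclusions

On separable, continuously differentiable, strictly convex functions, and for $F\in(0,1)$, four is the only population size with which the basic DE algorithm can converge to the minimizer. Larger populations eventually copy themselves into a single point. For admissible $F$, a parity invariant prevents this for four members. The outcome then depends on the parameters: very small $F$ gives A2, while $F$ close to 1 with small $dC_R$ gives convergence with probability one. For $F<1/2$, $dC_R\le F/8$ and sufficiently many members, the target rule gives convergence without separability.

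We have not determined what four members do for intermediate or nonadmissible values of $F$, or whether the restriction on $C_R$ in the two convergence theorems is necessary. It also remains open whether the classical rule with $n\ge5$ can converge with positive probability on some nonseparable strictly convex function.

## References

1. Akimoto, Y., Auger, A., Glasmachers, T.: Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In: Proceedings of GECCO 2018, pp. 801–808 (2018)
2. ter Braak, C.J.F.: A Markov chain Monte Carlo version of the genetic algorithm differential evolution: easy Bayesian computing for real parameter spaces. Stat. Comput. **16**, 239–249 (2006)
3. Hu, Z., Xiong, S., Su, Q., Zhang, X.: Sufficient conditions for global convergence of differential evolution algorithm. J. Appl. Math. **2013**, 1–14 (2013)
4. Ghosh, S., Das, S., Vasilakos, A.V., Suresh, K.: On convergence of differential evolution over a class of continuous functions with unique global optimum. IEEE Trans. Syst. Man Cybern. B **42**, 107–124 (2012)
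5. Knobloch, R., Mlýnek, J., Srb, R.: The classic differential evolution algorithm and its convergence properties. Appl. Math. **62**, 197–208 (2017)
6. Lampinen, J., Zelinka, I.: On stagnation of the differential evolution algorithm. In: Proceedings of MENDEL 2000, pp. 76–83 (2000)
7. Locatelli, M., Vasile, M.: (Non) convergence results for the differential evolution method. Optim. Lett. **9**, 413–425 (2015)
8. Nedanovski, D., Nenov, S., Pilev, D.: On the probability of first success in differential evolution: hazard identities and tail bounds. arXiv:2601.11499 (2026)
9. Opara, K.R., Arabas, J.: Differential evolution: a survey of theoretical analyses. Swarm Evol. Comput. **44**, 546–558 (2019)
10. Price, K.V.: Eliminating drift bias from the differential evolution algorithm. In: Chakraborty, U.K. (ed.) Advances in Differential Evolution, pp. 33–88. Springer, Berlin (2008)
11. Storn, R., Price, K.: Differential evolution: a simple and efficient heuristic for global optimization over continuous spaces. J. Glob. Optim. **11**, 341–359 (1997)
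12. Vasile, M., Minisci, E., Locatelli, M.: An inflationary differential evolution algorithm for space trajectory optimization. IEEE Trans. Evol. Comput. **15**, 267–281 (2011)
13. Zaharie, D.: Critical values for the control parameters of differential evolution algorithms. In: Proceedings of MENDEL 2002, pp. 62–67 (2002)
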